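\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\algo}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\centerline{\bf Algorithm #1}\begin{itemize}#2\end{itemize}\end{minipage}}\par\medskip}

\begin{document}
\title{On polynomial-time approximation in measure of Lipschitz functions of few unknown low-degree polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of functions $f(x)=g(P_1(x),\dots,P_m(x))$ of $d$ variables from noisy values at chosen points. Both the profile $g$ and the polynomials $P_i$, of degree at most $k$, are unknown. We show that every Lipschitz function of this form from the Euclidean unit ball to $[-1,1]$ can be approximated within $\eps$, outside a set of expected relative volume $\eps$, by a randomized algorithm. For fixed $m$ and $k$, the number of samples and of real arithmetic operations is polynomial in $d$, $1/\eps$, the Lipschitz constant and the standard deviation of the noise. No non-degeneracy condition on $g$ or on the $P_i$ is needed. The same holds for the Gaussian measure on $\R^d$. The approximant can be evaluated at polynomial cost, but the polynomials $P_i$ themselves are not recovered.
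\end{abstract}

\section{Introduction}

Smoothness alone does not make it possible to approximate a function of many variables from a moderate number of its values \cite{NW}. One therefore looks for structural assumptions which do. The best understood example is that of \emph{ridge functions} $f(x)=g(\langle a,x\rangle)$ and, more generally, of functions $g(Ax)$ with a short matrix $A$. Their recovery from freely chosen samples was studied in \cite{CDDKP,FSV,MUV} and, for the Gaussian measure and arbitrarily corrupted values, in \cite{DKKTZ}.

Kolleck and Vyb\'\i ral \cite{KV} added random noise to this theory and gave it a nonlinear inner function. They recovered \emph{translated radial functions} $g(|a-x|^2)$ on the unit ball, provided that $|a|=1$ and $g'(1)\ne0$. This example suggests that linearity of the inner function is not the real reason for tractability, and one would like to know how general the inner function may be. We consider
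\begin{equation}\label{eq:model}
f(x)=g(P(x)),\qquad P=(P_1,\dots,P_m),\qquad \deg P_i\le k,
\end{equation}
where $g$ and the real polynomials $P_i$ in $d$ variables are all unknown. This covers the models just mentioned, functions of the distance to an unknown subspace \cite{Kei}, and arbitrary functions of the distances to $m$ unknown centres in $m$ unknown Euclidean metrics.

Our main result is Theorem \ref{thm:ball}. Suppose that $f$ has the form \eqref{eq:model} on the unit ball, that $|f|\le1$, and that $f$ has Lipschitz constant at most $L$. Suppose also that its values are available with unbiased noise of variance at most $\sigma^2$. Then a randomized algorithm with
\[
\Bigl(\frac{d\,(1+L)(1+\sigma)}{\eps}\Bigr)^{C(m,k)}
\]
samples and arithmetic operations produces $\hat f$ such that $|f-\hat f|\le\eps$ outside a set of expected relative volume at most $\eps$. The same bound applies to the evaluation of $\hat f$. Nothing is assumed about $g$ and $P$ separately. In particular, $g$ may be flat on large sets or oscillate, and $P$ may be badly conditioned and have singular or disconnected level sets.

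The result has some limitations. The exponent $C(m,k)$ is very large, so the algorithm is not a practical one. The approximant is piecewise constant and not of the form \eqref{eq:model}. Finally, the error criterion gives bounds in every $L_p$ with $p<\infty$, but it is weaker than the uniform one of \cite{KV}. This last point cannot be avoided. Uniform recovery is intractable already for general Lipschitz ridge functions \cite{MUV}, and we show in Proposition \ref{prop:hard} that for $k=4$ it is as hard as the clique problem even if $g'$ is bounded away from zero.

If $g$ is Lipschitz and the coefficients of $P$ are bounded, then a covering argument gives a polynomial number of samples, followed by an exponentially long search. The difficulty is thus computational. Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} and Nouy and Pasco \cite{NP} look for $P$ by aligning its gradients with those of $f$. Their error bounds contain the Poincar\'e constants of the level sets of $P$. These are not under control, and are infinite if a level set is disconnected, see \cite[Section 2.2.2]{NP}. Guarantees for neural networks are known for one feature from certain classes of polynomials \cite{NDL,WNL}, and for several balanced quadratic features with a non-degenerate polynomial profile \cite{FWNL}. Those works use random samples, which is a weaker kind of access than ours. See also \cite{DKMRT} for intersections of quadratic threshold functions. To our knowledge, no algorithm of polynomial cost was known for the whole class \eqref{eq:model}, even for $m=k=2$.

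Like the methods for ridge functions, ours starts with the chain rule. We use it in the form
\begin{equation}\label{eq:wedge}
\omega(x)\wedge\nabla f(x)=0,\qquad \omega=\nabla P_1\wedge\dots\wedge\nabla P_m .
\end{equation}
This equation is linear in $\omega$. For $m=1$ its mean square is the surrogate loss of \cite{NP}, and related linear equations are used to discover symmetries \cite{SMM}. We compute one approximate polynomial solution $\omega$ and make no attempt to factor it. It supplies, at almost every point, $d-m$ directions in which $f$ is nearly constant. To evaluate $\hat f(x)$, we travel in such directions from $x$ to a point where the value of $f$ has been stored.

The main task is to show that polynomially many stored points suffice and that the route can be found. This is not obvious, since a level set may have exponentially many components. We first restrict $f$ to a random slice of \emph{logarithmic} dimension. There, gradient descent in the known directions has only polynomially many possible end points, up to a small error. The pigeonhole principle then joins points whose correlation is bounded away from one. A bounded number of such steps, combined with reverse hypercontractivity, joins \emph{independent} points with inverse polynomial probability.

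Section 2 fixes the model and states the results we quote. Section 3 treats the slices and the computation of $\omega$. Section 4 proves the theorem for the Gaussian measure, and Section 5 transfers it to the ball.

\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for Euclidean norms, and $\|G\|$ and $\|G\|_F$ for the operator and Frobenius norms of a matrix. The closed unit ball is $B^d$, its normalized volume is $\mu$, and $\gamma$ is the standard Gaussian measure on $\R^d$. Two jointly Gaussian vectors $w,w'$ with law $\gamma$ are \emph{$\rho$-correlated} if $\E\, w'w^T=\rho\,\mathrm{Id}$.

For $I=\{i_1<\dots<i_m\}\subset\{1,\dots,d\}$ we put $e_I=e_{i_1}\wedge\dots\wedge e_{i_m}$ and $\R^I=\mathrm{span}\{e_i:i\in I\}$. The $e_I$ form an orthonormal basis of the $m$-th exterior power of $\R^d$. Every element $w$ of this space satisfies $|w\wedge p|\le|w||p|$ for $p\in\R^d$. We denote by $\W_{m,\kappa}$ the space of all $\omega(x)=\sum_{\#I=m}\omega_I(x)e_I$ whose coefficients are polynomials of degree at most $\kappa$. It carries the norm $\|\omega\|^2=\int|\omega|^2d\gamma$, and we compute in its orthonormal Hermite basis.

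An algorithm chooses its sampling points adaptively. When it asks for the value at $x$, it receives a number $Y$ which, conditionally on everything that happened before, satisfies
\begin{equation}\label{eq:noise}
|\E Y-f(x)|\le\nu,\qquad \mathrm{Var}\,Y\le\sigma^2 .
\end{equation}
Thus $\sigma$ measures the random noise and $\nu$ the deterministic noise. An \emph{operation} is a sample, an arithmetic operation or comparison of real numbers, a square root, or the generation of a uniform or normal random number. An algorithm has \emph{cost} at most $n$ if it stops after at most $n$ operations, and if its output $\hat f$ can then be evaluated at any point with at most $n$ operations, without further samples or randomness. The parameters $m,k,d,L,\sigma,\eps$ are known to the algorithm.

\subsection{Results from real algebraic geometry and Gaussian analysis}

We use three classical theorems. The first follows from \cite[Theorem 3]{Mil}.

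\begin{theo}[Milnor]\label{thm:milnor}
A subset of $\R^n$ defined by polynomial inequalities $p_1\ge0,\dots,p_s\ge0$ with $\sum_i\deg p_i\le D$ has at most $(D+2)^n$ connected components.
\end{theo}

\begin{theo}[Carbery and Wright \cite{CW}]\label{thm:cw}
There is an absolute constant $c$ such that every non-zero polynomial $q$ of degree at most $\kappa\ge1$ satisfies $\gamma\bigl(|q|\le s\|q\|_{L_2(\gamma)}\bigr)\le c\,\kappa s^{1/\kappa}$ for all $s>0$.
\end{theo}

The third is a special case of reverse hypercontractivity \cite{Bor}, in the two-function form used in \cite{MORSS}. Negative correlations reduce to positive ones by replacing $\xi'$ with $-\xi'$.

\begin{theo}[Borell]\label{thm:borell}
Let $\xi,\xi'$ be $c$-correlated with $|c|\le1/2$, and let $\psi_1,\psi_2\ge0$ be measurable. Then
\[
\E\,\psi_1(\xi)\psi_2(\xi')\ge\Bigl(\int\sqrt{\psi_1}\,d\gamma\Bigr)^2\Bigl(\int\sqrt{\psi_2}\,d\gamma\Bigr)^2 .
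\]
In particular, $\E\,\psi(\xi)\psi(\xi')\ge(\int\psi\,d\gamma)^4$ if $0\le\psi\le1$.
\end{theo}

\subsection{A linear form of the structural assumption}

The next lemma is the only place where \eqref{eq:model} is used in the Gaussian setting.

\begin{lemma}\label{lem:form}
Let $f\colon\R^d\to\R$ be Lipschitz and of the form \eqref{eq:model}, with an arbitrary function $g$. Then there is a non-zero $\omega^*\in\W_{\min\{m,d\},mk}$ such that
\begin{equation}\label{eq:pde}
\omega^*(x)\wedge\nabla f(x)=0\quad\text{for almost every }x\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be the maximal rank of the Jacobian of $P$. After renumbering, $\omega_0=\nabla P_1\wedge\dots\wedge\nabla P_j$ does not vanish identically; if $j=0$, we put $\omega_0=1$. The set $\{\omega_0\neq0\}$ is open and of full measure, and the rank of the Jacobian equals $j$ on it. The level sets of $P$ in this set are therefore manifolds with normal space spanned by $\nabla P_1,\dots,\nabla P_j$. The function $f$ is constant on them. Hence $\omega_0\wedge\nabla f=0$ wherever $f$ is differentiable, which is almost everywhere. Finally, multiply $\omega_0$ by $\min\{m,d\}-j$ canonical basis vectors, chosen so that the product is non-zero at some point.
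\end{proof}

\begin{remark}\label{rem:setting}
In Sections 3 and 4 we work in the following setting. We fix $1\le m\le d$ and $\kappa\ge1$. The function $f\colon\R^d\to[-1,1]$ is $L$-Lipschitz and satisfies \eqref{eq:pde} for some unknown $\omega^*\in\W:=\W_{m,\kappa}$ with $\|\omega^*\|=1$. We take an integer $\Lambda\ge\max\{2,d,L,\sigma\}$ and put
\[
r=\lceil\log_2\Lambda\rceil+1,\qquad \ell=r+m,\qquad M=\dim\W .
\]
The letter $C$ denotes constants which depend only on $m$ and $\kappa$ and may change from line to line. Note that $2\le r\le\Lambda$ and $M\le\Lambda^C$, and that every quantity of the form $C^\ell$ is at most $\Lambda^C$.

We shall choose further parameters in the order $\alpha,R,A,\delta,\tau,\eta,A',h,\beta$. Each of them lies between $\Lambda^{-C}$ and $\Lambda^C$ and depends only on $\Lambda,d,m,\kappa$.
\end{remark}

\section{Approximation on slices of logarithmic dimension}

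A \emph{standard input} is a triple $(G,z,t)$ of independent random elements. Here $G\in\R^{d\times r}$ has independent standard normal entries, $z$ is uniform on $[0,1]^r$, and $t$ is uniform on the unit sphere $S^{r-1}$. The point $Gt$ then has law $\gamma$. In this section we attach a label to such a triple. For most pairs $(G,z)$ only polynomially many labels will occur, and equal labels will indicate nearly equal values of $f(Gt)$.

\subsection{The descent}

Let $\omega\in\W$ be arbitrary with $\|\omega\|=1$. Let $q=\omega_I$ be a coefficient of largest $L_2(\gamma)$-norm. This norm is at least $d^{-m/2}$, so Theorem \ref{thm:cw} gives $\alpha=\Lambda^{-C}$ with
\begin{equation}\label{eq:alpha}
\gamma(|q|<\alpha)\le1/\Lambda .
\end{equation}
Define the $d\times d$ matrix $X(x)$ by $\langle p,X(x)w\rangle=\langle\omega(x)\wedge p,\,e_I\wedge w\rangle$ for $p,w\in\R^d$. Its entries are polynomials of degree at most $\kappa$, and
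\begin{equation}\label{eq:X}
|\langle p,X(x)w\rangle|\le|\omega(x)\wedge p|\,|w| .
\end{equation}
If $p\perp\R^I$, then $\langle p,X(x)w\rangle=q(x)\langle p,w\rangle$. Hence $X(x)w-q(x)w\in\R^I$ for all $w$. In other words, we may move in any direction $w$ if we correct the $m$ coordinates in $I$.

Now fix $z\in[0,1]^r$ and $G$ with $\|G\|_F\le\Lambda^2$. The slice is parametrized by
\[
\iota(y)=Gy'+y'',\qquad y=(y',y'')\in\R^r\times\R^I\cong\R^\ell .
\]
We write $\bar q=q\circ\iota$ and define the linear map $Z(y)\colon\R^r\to\R^r\times\R^I$ by
\[
Z(y)v=\bigl(\bar q(y)v,\ X(\iota(y))Gv-\bar q(y)Gv\bigr).
\]
Then
\begin{equation}\label{eq:iota}
\iota(Z(y)v)=X(\iota(y))Gv .
\end{equation}
On the set $\{\bar q\ne0\}$ we put
\[
\ph(y)=|y|^2+\bar q(y)^{-2},\qquad \ph_z(y)=\ph(y)-\langle z,y'\rangle,\qquad \Psi(y)=\frac{Z(y)^T\nabla\ph(y)}{\bar q(y)} .
\]
The map $\Psi$ takes values in $\R^r$ and does not depend on $z$. The components of $\bar q^{\,4}\Psi$ are polynomials of degree at most $4\kappa+1$, and
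\begin{equation}\label{eq:Psi}
Z(y)^T\nabla\ph_z(y)=\bar q(y)\,(\Psi(y)-z).
\end{equation}

Let $R^2=2\alpha^{-2}+5r$ and
\[
K=\{y:\bar q(y)\neq0,\ \ph(y)\le R^2\}=\{y:\bar q(y)^2(R^2-|y|^2)\ge1\}.
\]
This set is compact, and $|y|\le R$ and $|\bar q|\ge1/R$ hold on it. On the ball $|y|\le R+1$, the polynomials $\bar q$ and $Z$ and their first two derivatives are bounded by $\Lambda^C$. Hence there is $A=\Lambda^C$ with $A\ge\max\{\Lambda^2+1,R\}$ such that, at distance at most $1/A$ from $K$,
\begin{equation}\label{eq:A}
|\bar q|\ge\frac1{2R}\qquad\text{and}\qquad \|Z\|,\ |\nabla\ph_z|,\ \|\nabla^2\ph_z\|\le A .
\end{equation}
Note that also $L\le A$ and $|\iota(y)|\le A|y|$. We put $\delta=1/(\Lambda A^2\ell)$ and divide $\R^\ell$ into the half-open cubes of the grid $\delta\mathbb Z^\ell$. The parameters $0<\tau\le1$ and $0<\beta\le A^{-4}$ will be fixed later.

\algo{A}{
\item \emph{Input:} $\omega\in\W$ with $\|\omega\|=1$, $G\in\R^{d\times r}$, $z\in[0,1]^r$ and $t\in S^{r-1}$
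\item If $\|G\|_F>\Lambda^2$ or $|q(Gt)|<\alpha$, stop without a label
\item Put $y_0=(t,0)$
\item For $j=0,1,\dots$ put $v_j=Z(y_j)^T\nabla\ph_z(y_j)$. Stop if $|v_j|\le\tau/R$, and otherwise put $y_{j+1}=y_j-\beta Z(y_j)v_j$
\item \emph{Output:} the grid cube containing the last iterate, called the \emph{label} of $(G,z,t)$
}

This algorithm does not sample $f$.

\begin{lemma}\label{lem:descent}
Suppose that Algorithm A passes its initial check. Then all iterates lie in $K$, and it stops at an index $n\le R^4/(\beta\tau^2)$. Moreover,
\begin{equation}\label{eq:sums}
|\Psi(y_n)-z|\le\tau,\qquad \beta\sum_{j<n}|v_j|^2\le R^2,\qquad \beta\sum_{j<n}|v_j|\le R^3/\tau .
\end{equation}
\end{lemma}

\begin{proof}
Since $|\langle z,y'\rangle|\le(r+|y|^2)/2$, we have $0\le\ph\le2\ph_z+r$. At the starting point,
\[
2\ph_z(y_0)+r\le2(1+\alpha^{-2}+\sqrt r)+r\le R^2 .
\]
So every $y$ with $\ph_z(y)\le\ph_z(y_0)$ lies in $K$. If $y_j\in K$, then the next step has length at most $\beta A|v_j|\le\beta A^3\le1/A$. Taylor's formula and \eqref{eq:A} give
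\[
\ph_z(y_{j+1})\le\ph_z(y_j)-\beta|v_j|^2+\tfrac12A^3\beta^2|v_j|^2\le\ph_z(y_j)-\tfrac12\beta|v_j|^2 .
\]
By induction, all iterates lie in $K$. Summing these inequalities and using $\ph_z\ge-r/2$, we obtain the second estimate in \eqref{eq:sums}. As $|v_j|>\tau/R$ before the algorithm stops, the bound on $n$ and the third estimate follow. The first estimate follows from \eqref{eq:Psi} and $|\bar q(y_n)|\ge1/R$.
\end{proof}

\subsection{The number of labels}

The set $K$ may meet $\Lambda^{C\ell}$ cubes, which is more than polynomially many. The last iterate, however, lies in a thin neighbourhood of a fibre of $\Psi$, and a typical fibre has dimension at most $m$. We count the cubes by the method of Vitushkin's variations, cf.\ \cite{YC}, and keep track of the dependence on $\ell$.

Let $b=(24\kappa+8)^\ell$. By Theorem \ref{thm:milnor}, a subset of an affine subspace of $\R^\ell$ defined by at most three non-strict inequalities of degree at most $8\kappa+2$ has at most $b$ components. We put
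\[
Q=1+\ell(2R/\delta+1),\qquad \tau=\frac1{2\,r\,b\,Q^{m+1}\Lambda},\qquad N_0=2^mQ^m\,b\le\Lambda^C .
\]

\begin{lemma}\label{lem:count}
Fix $\omega$ with $\|\omega\|=1$ and $G$ with $\|G\|_F\le\Lambda^2$. For all $z\in[0,1]^r$ outside a set of volume at most $1/\Lambda$, the triples $(G,z,t)$, $t\in S^{r-1}$, have at most $N_0$ different labels.
\end{lemma}

\begin{proof}
A \emph{flat} of codimension $j$ is obtained by fixing $j$ coordinates of $y$ at multiples of $\delta$. At most $Q-1$ flats of codimension one meet $K$. Hence $K$ meets at most $Q^j$ flats of codimension at most $j$.

Let $\Pi$ be a flat of codimension $m+1$. For $0\le j\le r$ define the compact sets
\[
E_j=\Psi(K\cap\Pi)+\{w\in\R^r:\ |w|\le\tau,\ w_i=0\text{ for }i>j\}.
\]
The set $E_0$ has volume zero, because $\dim\Pi=r-1$. The intersection of $E_{j-1}$ with the line $z+\R e_j$, read in the $j$-th coordinate, is the image under $\Psi_j$ of
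\[
\Bigl\{y\in K\cap\Pi:\ \sum_{i<j}(\Psi_i(y)-z_i)^2\le\tau^2,\ \ \sum_{i>j}(\Psi_i(y)-z_i)^2\le0\Bigr\}.
\]
After multiplying the last two conditions by $\bar q^{\,8}$, we see that this set has at most $b$ components. The intersection is therefore a union of at most $b$ intervals. Since $E_j\subset E_{j-1}+[-\tau,\tau]e_j$, Fubini's theorem gives
\[
\mathrm{vol}\bigl((E_j\setminus E_{j-1})\cap[0,1]^r\bigr)\le2\tau b .
\]
Thus $\mathrm{vol}(E_r\cap[0,1]^r)\le2\tau rb$. We exclude all $z$ which belong to $E_r$ for some $\Pi$. They form a set of volume at most $2\tau rbQ^{m+1}=1/\Lambda$.

For any other $z$, the set $E=\{y\in K:|\Psi(y)-z|\le\tau\}$ meets no flat of codimension $m+1$. Consider a closed grid cube which meets $E$, and a face $F$ of it of least dimension which meets $E$. The cube itself counts as a face. Then $F$ spans a flat $\Pi$ of codimension at most $m$, and the relative boundary of $F$ misses $E$. The relative interior of $F$ therefore contains a whole component of $E\cap\Pi$. This set has at most $b$ components, so each $\Pi$ is spanned by at most $b$ such faces. Each of these faces belongs to at most $2^m$ cubes. Hence $E$ meets at most $2^mQ^mb$ cubes. By Lemma \ref{lem:descent}, the last iterate lies in $E$.
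\end{proof}

Call $(G,z)$ \emph{good} if $\|G\|_F\le\Lambda^2$ and $z$ was not excluded in this proof. Since $\E\|G\|_F^2=dr\le\Lambda^2$, Markov's inequality, Lemma \ref{lem:count} and \eqref{eq:alpha} show that a standard input satisfies
\begin{equation}\label{eq:good}
\Prob\bigl((G,z)\text{ is good and }(G,z,t)\text{ has a label}\bigr)\ge1-3/\Lambda .
\end{equation}
This holds for every $\omega$ with $\|\omega\|=1$, whether or not it is related to $f$.

\subsection{Recovery of $\omega$ from noisy measurements}

We work with the smoothed function $u(x)=\E f(x+h\xi)$, where $\xi$ has law $\gamma$ and $0<h\le1$. It satisfies
\begin{equation}\label{eq:u}
|u-f|\le Lh\sqrt d,\qquad \nabla u(x)=\E\nabla f(x+h\xi)=\frac1h\,\E f(x+h\xi)\xi,\qquad \|\nabla^2u\|\le\frac Lh .
\end{equation}
By \eqref{eq:pde},
\[
\omega^*(x)\wedge\nabla u(x)=\E\bigl[(\omega^*(x)-\omega^*(x+h\xi))\wedge\nabla f(x+h\xi)\bigr].
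\]
A unit vector of $\W$ and its derivative are bounded at $x$ by $\Lambda^C(1+|x|)^\kappa$. So there is $A'=\Lambda^C\ge\Lambda$, independent of $h$, with the following property. If $|x|\le A^2$, $|p-\nabla u(x)|\le2h$ and $\|\omega\|=1$, then
\begin{equation}\label{eq:Aprime}
|\omega^*(x)\wedge p|\le A'h,\qquad |\omega(x)\wedge(p-\nabla u(x))|\le A'h,\qquad |\omega(x)\wedge p|\le A' .
\end{equation}
We now fix the remaining parameters:
\[
\eta=\frac{\tau}{\Lambda A^4},\qquad \frac1h=\bigl\lceil(10MA'/\eta)^2\bigr\rceil,\qquad \beta=\frac h{\Lambda A^7}.
\]
In particular $h\le\Lambda^{-4}$, and Algorithm A needs at most $\Lambda^C$ operations.

The points $x_j=\iota(y_j)$ are said to be \emph{visited} by a run of Algorithm A. They satisfy $|x_j|\le A^2$. The run is \emph{sound} if $|\omega(x_j)\wedge\nabla u(x_j)|\le\eta$ at all visited points. A run without a label visits no points and is sound.

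\begin{lemma}\label{lem:sound}
If the runs on $(G,z,t)$ and $(G,z,t')$ are sound and give the same label, then $|f(Gt)-f(Gt')|\le9/\Lambda$.
\end{lemma}

\begin{proof}
Consider one of the runs. By \eqref{eq:iota}, $x_{j+1}-x_j=-\beta X(x_j)Gv_j$, and this vector has length at most $\beta A^2|v_j|$. Taylor's formula, \eqref{eq:X}, \eqref{eq:u} and \eqref{eq:sums} give
\[
|u(x_n)-u(x_0)|\le\sum_{j<n}\Bigl(\eta A\beta|v_j|+\frac L{2h}A^4\beta^2|v_j|^2\Bigr)\le\frac{\eta A^4}\tau+\frac{A^7\beta}h=\frac2\Lambda .
\]
As $|u-f|\le1/\Lambda$, we get $|f(x_n)-f(x_0)|\le4/\Lambda$. The last iterates of the two runs lie in one cube. The corresponding values of $f$ thus differ by at most $LA\sqrt\ell\,\delta\le1/\Lambda$.
\end{proof}

The visited points are not typical for $\gamma$, and they depend on $\omega$. It is therefore not enough to fit $\omega$ at Gaussian points. Instead we test each candidate along its own runs.

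\algo{B}{
\item \emph{Input:} access to $f$ as in \eqref{eq:noise}, and $0<\zeta<1$
\item Define the quadratic form $H_0(\omega)=(A'h)^2\|\omega\|^2$ on $\W$
\item For $i=0,1,\dots,1/h-1$:
\begin{enumerate}
\item Find $\omega_i$ with $\|\omega_i\|=1$ and $H_i(\omega_i)\le M\min_{\|\omega\|=1}H_i(\omega)$
\item Run Algorithm A with $\omega_i$ on $N_1=\lceil\Lambda/(h\zeta)\rceil$ independent standard inputs. At every visited point $x$ compute an estimate $p$ of $\nabla u(x)$
\item If $|\omega_i(x)\wedge p|\le\eta/2$ for all these pairs $(x,p)$, stop. Otherwise take one violating pair and put $H_{i+1}(\omega)=H_i(\omega)+|\omega(x)\wedge p|^2$
\end{enumerate}
\item \emph{Output:} the last $\omega_i$
}

Step 1 needs no eigenvalue computation. Let $H$ be the matrix of the form, and let $(H^{-1})_{jj}$ be the largest diagonal entry of its inverse. The normalized $j$-th column $\omega$ of $H^{-1}$ then satisfies $H(\omega)\le1/(H^{-1})_{jj}\le M/\mathrm{tr}\,H^{-1}\le M\lambda_{\min}(H)$.

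\begin{theo}\label{thm:calib}
In the setting of Remark \ref{rem:setting}, let $\nu\le h^2$. Algorithm B can be carried out with at most $(\Lambda/\zeta)^C$ operations so that, with probability at least $1-2/\Lambda$, its output $\omega$ has the following property: the run of Algorithm A with $\omega$ on a new standard input is sound with probability at least $1-\zeta$.
\end{theo}

\begin{proof}
To estimate $\nabla u(x)$, we average $n'$ vectors $Y\xi/h$, where each $\xi$ is a new Gaussian vector and $Y$ is a sample at $x+h\xi$. By \eqref{eq:noise} and \eqref{eq:u}, the mean of each term, conditionally on the past, is within $\nu/h\le h$ of $\nabla u(x)$. The centred terms are martingale differences with second moments at most $(4+\sigma^2)d/h^2$. Hence
\[
\Prob(|p-\nabla u(x)|>2h)\le\frac{(4+\sigma^2)d}{h^4n'} .
\]
At most $(\Lambda/\zeta)^C$ gradients are requested. With $n'=\lceil(\Lambda/\zeta)^C\rceil$ for a larger $C$, all estimates are accurate to $2h$ with probability at least $1-1/\Lambda$. We first work on this event.

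By \eqref{eq:Aprime}, $H_i(\omega^*)\le(i+1)(A'h)^2$. Therefore $H_i(\omega_i)\le MA'^2h\le\eta^2/4$ in every round. If the algorithm does not stop in round $i$, then $H_{i+1}\ge H_i$ and $H_{i+1}(\omega_i)\ge2H_i(\omega_i)$. It follows that $\det H_{i+1}\ge2\det H_i$. This is the usual determinant argument of online regression. If the algorithm never stopped in step 3, then by \eqref{eq:Aprime} the final form would have eigenvalues at most $2A'^2/h$, and we would get
\[
2^{1/h}\le(2h^{-3})^M\le h^{-4M}.
\]
This implies $1/h\le4M\log_2(1/h)\le8Mh^{-1/2}$, contrary to $h^{-1/2}\ge10M$. So the algorithm stops in step 3. Since $A'h\le\eta/2$, the second estimate in \eqref{eq:Aprime} shows that all $N_1$ runs of the last round are sound.

Finally, the inputs of round $i$ are independent of $\omega_i$. If $\omega_i$ lacks the claimed property, then all $N_1$ runs are sound with probability at most $(1-\zeta)^{N_1}\le1/(\zeta N_1)\le h/\Lambda$. The probability that this happens in some round is at most $1/\Lambda$.
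\end{proof}

\section{Approximation with respect to the Gaussian measure}

Lemma \ref{lem:sound} compares two points of one slice, and points with equal labels may be strongly correlated. We have to compare a new point with stored points, which are independent of it.

\subsection{Joining independent points}

Fix $\omega$ with $\|\omega\|=1$. Let $C_1=C_1(m,\kappa)$ be a positive integer with $2\Lambda^2N_0\le\Lambda^{C_1}$. Define $\rho_0\in(0,1)$ by $1-\rho_0^2=4^{-C_1}$, and let $J$ be an even integer with $\rho_0^{2J}\le1/3$. It is essential that $J$ depends only on $m$ and $\kappa$.

Let $|\rho|\le\rho_0$. The \emph{$\rho$-test} of two points $w,w'\in\R^d$ is the following experiment. Draw a uniformly distributed pair $t,t'\in S^{r-1}$ with $\langle t,t'\rangle=\rho$, and a uniform $z\in[0,1]^r$. Then draw a standard Gaussian matrix $G$ conditioned on $Gt=w$ and $Gt'=w'$. The test is \emph{passed} if $(G,z,t)$ and $(G,z,t')$ both have a label and these labels agree. The probability $p_\rho(w,w')$ of passing is symmetric in $w$ and $w'$. If $w,w'$ are $\rho$-correlated, then $G$ is standard Gaussian and independent of $(t,t',z)$. In that case both triples are standard inputs.

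Next we define the \emph{$\rho$-chain} $(w_{-J},\dots,w_J)$. Put $\lambda=\rho^J$ and $c=-\lambda^2/(1-\lambda^2)\in[-1/2,0]$. Let $w_0$ have law $\gamma$, and let $\xi,\xi'$ be $c$-correlated and independent of $w_0$. Set
\[
w_{-J}=\lambda w_0+\sqrt{1-\lambda^2}\,\xi,\qquad w_J=\lambda w_0+\sqrt{1-\lambda^2}\,\xi' .
\]
Given these three points, fill in the two halves independently. Each half follows the stationary Gaussian Markov chain with $\rho$-correlated neighbours, conditioned on its end points. As $w_0$ and $w_{\pm J}$ are $\rho^J$-correlated, each half has the law of this Markov chain. The choice of $c$ gives $\lambda^2+(1-\lambda^2)c=0$, so $w_{-J}$ and $w_J$ are \emph{independent}.

\algo{C}{
\item \emph{Input:} $\omega\in\W$ with $\|\omega\|=1$ and $x,x'\in\R^d$
\item Draw $\rho$ as the inner product of two independent uniform points of $S^{r-1}$. Reject if $|\rho|>\rho_0$
\item Draw a $\rho$-chain conditioned on $w_{-J}=x$ and $w_J=x'$
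\item Apply independent $\rho$-tests to its $2J$ pairs of neighbours
\item \emph{Output:} accept if all tests are passed, and reject otherwise
}

All conditionings of Gaussian vectors above are linear. They can be carried out by linear algebra from random numbers which are drawn before $x$ and $x'$ are known. Thus Algorithm C needs at most $\Lambda^C$ operations.

\begin{lemma}\label{lem:join}
Let $\pi(x)$ be the probability that Algorithm C accepts $(x,x')$, where $x'$ has law $\gamma$. Then
\[
\gamma\bigl(\pi<\Lambda^{-4JC_1}\bigr)\le4/\Lambda .
\]
\end{lemma}

\begin{proof}
It suffices to show that every measurable $S\subset\R^d$ with $\gamma(S)\ge4/\Lambda$ satisfies
\begin{equation}\label{eq:goal}
\int_S\pi\,d\gamma\ge\Lambda^{-4JC_1},
\end{equation}
because the set in the lemma violates \eqref{eq:goal}. For $\rho$-correlated $w,w'$ define
\[
(T_\rho\psi)(w)=1_S(w)\,\E\bigl[p_\rho(w,w')1_S(w')\psi(w')\,\big|\,w\bigr].
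\]
This is a self-adjoint contraction of $L_2(\gamma)$. Put $\theta(\rho)=\langle1,T_\rho1\rangle$ for $|\rho|\le\rho_0$, and $\theta(\rho)=0$ otherwise.

\emph{Step 1: one test.} Let $t,t'$ be independent and uniform on $S^{r-1}$, and independent of $(G,z)$. For a good pair $(G,z)$, let $s(G,z)$ be the measure of the set of all $t$ such that $Gt\in S$ and $(G,z,t)$ has a label. For other pairs put $s=0$. By \eqref{eq:good}, $\E s\ge1/\Lambda$. A good pair has at most $N_0$ labels, so the Cauchy--Schwarz inequality gives
\[
\Prob\bigl(Gt,Gt'\in S\text{, and both triples have the same label}\bigr)\ge\frac{\E s^2}{N_0}\ge\frac1{\Lambda^2N_0}\ge2\Lambda^{-C_1}.
\]
Let $\rho=\langle t,t'\rangle$. The density of $1-\rho^2$ on $(0,1)$ is proportional to $v^{(r-3)/2}(1-v)^{-1/2}$. Since the second factor increases, $\Prob(1-\rho^2\le v)\le v^{(r-1)/2}$. Hence
\[
\Prob(|\rho|>\rho_0)\le2^{-C_1(r-1)}\le\Lambda^{-C_1}.
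\]
Conditionally on $\rho$, the present experiment is the $\rho$-test of a $\rho$-correlated pair. We conclude that $\E\,\theta(\rho)\ge\Lambda^{-C_1}$.

\emph{Step 2: half of the chain.} Fix $\rho$ with $|\rho|\le\rho_0$. Call a half of the $\rho$-chain successful if all its $J+1$ points lie in $S$ and all its $J$ tests are passed. By the Markov property, this has probability $\langle1,T_\rho^J1\rangle$. As $J$ is even, the spectral theorem and Jensen's inequality give $\langle1,T_\rho^J1\rangle\ge\theta(\rho)^J$.

\emph{Step 3: both halves.} Let $\psi(w_0,\xi)$ be the probability that the left half is successful, given $w_0$ and $\xi$. By symmetry, the corresponding probability for the right half is $\psi(w_0,\xi')$. The halves are independent given $w_0,\xi,\xi'$. We apply Theorem \ref{thm:borell} for fixed $w_0$, and then Jensen's inequality. Both halves are successful with probability
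\[
\E\,\psi(w_0,\xi)\psi(w_0,\xi')\ge\E\Bigl(\int\psi(w_0,\cdot)\,d\gamma\Bigr)^4\ge\langle1,T_\rho^J1\rangle^4\ge\theta(\rho)^{4J}.
\]
If $x$ and $x'$ are independent with law $\gamma$, then Algorithm C draws an unconditioned $\rho$-chain. When both halves are successful, it accepts and $x\in S$. Therefore
\[
\int_S\pi\,d\gamma\ge\E\,\theta(\rho)^{4J}\ge(\E\,\theta(\rho))^{4J}\ge\Lambda^{-4JC_1}.\qedhere
\]
\end{proof}

\begin{remark}
The proof used only \eqref{eq:good} and the bound $N_0\le\Lambda^C$. This has a geometric consequence, which explains why disconnected level sets do no harm. Let $p\neq0$ be a polynomial of degree $k$ on $\R^d$, and label $t$ by the component of $\{p\ne0\}$ which contains $Gt$. Theorem \ref{thm:milnor}, applied to $\{(t,s):s\,p(Gt)=1\}$, shows that there are at most $(2k+4)^{r+1}$ labels. Here we do not need $\Lambda\ge d$. Accepted points lie in one component. Hence, for $0<\eps\le1/2$, at most $\eps^{-C(k)}$ components of $\{p\neq0\}$ carry Gaussian measure at least $1-\eps$, in every dimension.
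\end{remark}

\subsection{The approximation scheme}

We put $N=\Lambda^{4JC_1+1}$ and combine the previous procedures.

\algo{D}{
\item \emph{Input:} access to $f$ as in \eqref{eq:noise}, and $\Lambda$
\item Compute $\omega$ by Algorithm B with $\zeta=1/(4JN\Lambda)$
\item Draw independent points $x^1,\dots,x^N$ with law $\gamma$. Let $\hat f_i$ be the average of $\Lambda^5N$ samples at $x^i$, truncated to $[-1,1]$
\item Draw and store the random numbers for $N$ independent calls of Algorithm C
\item Put $\hat f(x)=\hat f_i$ for the first $i$ such that the $i$-th call accepts $(x,x^i)$. Put $\hat f(x)=0$ if there is no such $i$
\item \emph{Output:} $\hat f$
}

\begin{theo}\label{thm:gauss}
For all $m,\kappa\ge1$ there is a constant $C$ with the following property. Let $d\ge m$, $L,\sigma\ge0$, $0<\eps\le1/2$ and
\begin{equation}\label{eq:n}
n=\bigl(d(1+L)(1+\sigma)/\eps\bigr)^C .
\end{equation}
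Let $f\colon\R^d\to[-1,1]$ be $L$-Lipschitz and satisfy \eqref{eq:pde} for some non-zero $\omega^*\in\W_{m,\kappa}$. Suppose that the samples satisfy \eqref{eq:noise} with $\nu\le1/n$. Then Algorithm D with $\Lambda=\lceil\max\{d,L,\sigma,20J/\eps\}\rceil$ has cost at most $n$, and
\[
\E\,\gamma\bigl(|f-\hat f|>\eps\bigr)\le\eps .
\]
In particular, for every $d\geq1$, such an algorithm exists for the class of all $L$-Lipschitz functions $f\colon\R^d\to[-1,1]$ of the form \eqref{eq:model}, with $C=C(m,k)$.
\end{theo}

\begin{proof}
Since $N$ and $1/\zeta$ are at most $\Lambda^C$, the construction and the evaluation of $\hat f$ take at most $\Lambda^C$ operations. If the exponent in \eqref{eq:n} is large enough, this is at most $n$, and also $\nu\le h^2$.

Let $x$ have law $\gamma$ and be independent of the algorithm. Consider all $N$ calls of Algorithm C on the pairs $(x,x^i)$. We exclude four events.
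\begin{enumerate}
\item[(i)] The output $\omega$ lacks the property in Theorem \ref{thm:calib}. This has probability at most $2/\Lambda$.
\item[(ii)] It has this property, but some run of Algorithm A inside these calls is not sound. There are at most $4JN$ runs. Given $\omega$ and the values of $\rho$, each of them has a standard input. So this event has probability at most $4JN\zeta=1/\Lambda$.
\item[(iii)] No call accepts. Given $\omega$ and $x$, the calls are independent and accept with probability $\pi(x)$. By Lemma \ref{lem:join}, this event has probability at most $4/\Lambda+e^{-\Lambda}\le5/\Lambda$.
\item[(iv)] We have $|\hat f_i-f(x^i)|>2/\Lambda$ for some $i$. As $\nu\le1/\Lambda$ and $\sigma\le\Lambda$, Chebyshev's inequality bounds this probability by $1/\Lambda$.
\end{enumerate}
Outside these events, $\hat f(x)=\hat f_i$ for an index $i$ such that $x$ and $x^i$ are joined by $2J$ passed tests with sound runs. Lemma \ref{lem:sound} gives
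\[
|f(x)-\hat f(x)|\le2J\cdot\frac9\Lambda+\frac2\Lambda\le\frac{20J}\Lambda\le\eps .
\]
The excluded events have total probability at most $9/\Lambda\le\eps$. The last assertion follows from Lemma \ref{lem:form}.
\end{proof}

\section{Approximation on the unit ball}

We return to the domain on which noisy measurements and radial functions were treated in \cite{KV}. The model \eqref{eq:model} is stable under the radial projection, at the price of a few more polynomials.

\begin{theo}\label{thm:ball}
For all $m,k\ge1$ there is a constant $C=C(m,k)$ with the following property. Let $d\ge1$, $L,\sigma\ge0$ and $0<\eps\le1/2$, and define $n$ by \eqref{eq:n}. There is a randomized algorithm of cost at most $n$ which, for every $L$-Lipschitz function $f\colon B^d\to[-1,1]$ of the form \eqref{eq:model} and all samples satisfying \eqref{eq:noise} with $\nu\le1/n$, samples only in $B^d$ and returns $\hat f\colon B^d\to[-1,1]$ with
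\[
\E\,\mu\bigl(|f-\hat f|>\eps\bigr)\le\eps .
\]
\end{theo}

\begin{proof}
Define $F\colon\R^{d+2}\to[-1,1]$ by
\[
F(y)=f\Bigl(\frac{(y_1,\dots,y_d)}{\max\{|y|,\eps/2\}}\Bigr).
\]
The map $y\mapsto y/\max\{|y|,\eps/2\}$ is $2/\eps$ times the metric projection onto a ball. Hence $F$ is $(2L/\eps)$-Lipschitz. The value $F(y)$ is determined by $|y|^2$ and by the values at $(y_1,\dots,y_d)$ of the non-constant homogeneous parts of the $P_i$. So $F$ is a function of at most $mk+1$ polynomials of degree at most $\max\{k,2\}$. A sample of $F$ is a sample of $f$ in $B^d$. Theorem \ref{thm:gauss} with accuracy $\eps/2$ therefore yields an approximation $\hat F$.

Draw once, and independently, a uniform point $v\in S^1$ and the norm $s$ of a standard Gaussian vector in $\R^{d+2}$. Put
\[
y(x)=s\,\bigl(x,\sqrt{1-|x|^2}\,v\bigr),\qquad \hat f(x)=\hat F(y(x)).
\]
The first $d$ coordinates of a uniform point of $S^{d+1}$ are uniform in $B^d$. So if $x$ has law $\mu$, then $y(x)$ is standard Gaussian and independent of $\hat F$. Moreover, $F(y(x))=f(x)$ unless $s<\eps/2$, and this has probability at most $\eps/2$. The claim follows.
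\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] For $1\le p<\infty$ the theorem gives $\E\|f-\hat f\|^p_{L_p(\mu)}\le\eps^p+2^p\eps$. Applied with $\eps^2$ in place of $\eps$, it gives $\mu(|f-\hat f|>\eps)\le\eps$ with probability at least $1-\eps$.
\item[(ii)] The exponent must grow with $m$. For $d=m$ and $k=1$, the class contains all $L$-Lipschitz functions from $B^m$ to $[-1,1]$.
\item[(iii)] The construction of the $\rho$-chain depends on the Gaussian structure. We do not know whether the theorem holds for the uniform measure on the cube.
\end{enumerate}
\end{remark}

In \cite{KV}, a lower bound on $|g'|$ at one point leads to uniform approximation. We close by showing that for general polynomials even a lower bound at all points is unlikely to remove the exceptional set.

\begin{prop}\label{prop:hard}
Consider the functions $f=g\circ P$ on $B^d$, where $P$ is a known polynomial of degree at most $4$ with $0\le P\le1$ and $|\nabla P|\le4$ on $B^d$, and $g$ is an unknown Lipschitz function with $g(0)=0$ and $1/2\le g'\le1$ almost everywhere. Suppose that a randomized algorithm of cost polynomial in $d/\eps$ achieves $\|f-\hat f\|_\infty\le\eps$ with probability at least $3/4$ from exact samples, for all such $f$. Then the clique problem has a randomized polynomial-time algorithm in the same model of computation.
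\end{prop}

\begin{proof}
Take a graph on $\{1,\dots,d\}$ with clique number $w$, and put $P(x)=2\sum x_i^2x_j^2$, where the sum runs over the edges $\{i,j\}$. By the Motzkin--Straus theorem \cite{MS}, $\max_{B^d}P=1-1/w$. Also $|\nabla P|\le4$ on $B^d$. To decide whether $w>s$ for a given integer $1\le s<d$, put
\[
f_0=\tfrac12P,\qquad f_1=\tfrac12P+\tfrac12\max\{P-1+1/s,\,0\}.
\]
Run the algorithm on $f_0$ with $\eps=1/(5d^2)$, and answer yes if it samples a point with $P>1-1/s$. If $w\le s$, there is no such point. If $w>s$, then $\|f_0-f_1\|_\infty\ge1/(2d^2)>2\eps$. With the same random numbers, the runs on $f_0$ and $f_1$ both succeed with probability at least $1/2$, and then their outputs differ. This is possible only if the run on $f_0$ samples a point with $P>1-1/s$.
\end{proof}

\end{document}
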